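# Multigroup classification via multiobjective margin maximization: the exact loss of intercept tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa and Martin-Barragan proved that, with two groups, every Pareto-optimal tradeoff between the class margins is reached by moving the intercept of one support vector machine. We extend this theorem to any number $K$ of groups and any norm. A classifier that is optimal for class priorities $\theta$ becomes, after an explicit change of intercepts, optimal for priorities $\theta'$ up to a factor that depends only on the sums $\theta_i+\theta_j$ and $\theta'_i+\theta'_j$. The factor equals one for $K=2$, and it is best possible for every $K$, $\theta$ and $\theta'$.

We also determine, up to constants depending on $K$, how many classifiers must be trained in the worst case for intercept tuning to serve a given set of priorities with a given accuracy. Both results hold for hard and soft margins.

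*Keywords:* Multiple objective programming; Support vector machines; Multigroup classification; Geometric margin; Approximate Pareto sets

## 1. Introduction

Support vector machines (SVM) [1,2] choose a linear classifier by keeping the training objects far from the decision boundary. When some classes matter more than others, it is common to train once and adjust the intercepts afterwards, see, e.g., [3]. For two groups, Carrizosa and Martin-Barragan [4] justified this practice: the Pareto-optimal hyperplanes for the two class margins are exactly the separating hyperplanes parallel to the SVM solution. A closely related identity for uneven margins is due to Li and Shawe-Taylor [5].

With more groups, the known descriptions concern other models. Translates of one solution give the Pareto set for the upgrading and downgrading margins of ordinal regression, where all boundaries are parallel [6], and Pareto-optimal solutions have been characterized for a projected multiclass model [7]. For general linear classifiers, Tatsumi and Tanino [8] treat the pairwise geometric margins by solving cone programs for each desired tradeoff, while [9,10] build the class priorities into training. To our knowledge, the margin lost by tuning intercepts instead of retraining has not been determined.

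Our main result is that, in the worst case, passing from priorities $\theta$ to $\theta'$ by intercepts alone loses exactly the factor

$$\Delta(\theta,\theta')=\max_{i<j}\frac{\theta_i+\theta_j}{\theta'_i+\theta'_j}\cdot\max_{i<j}\frac{\theta'_i+\theta'_j}{\theta_i+\theta_j}.\tag{1}$$

Two groups form only one pair, so $\Delta=1$ and the theorem of [4] follows. We further show that the number of classifiers to be trained has the order of a packing number for $\ln\Delta$. For $K\ge3$, priority ratios up to $\kappa$ and relative accuracy $\varepsilon$, this order is

$$\Big(\frac{\ln\kappa}{\varepsilon}\Big)^{K-2}+\frac{(\ln\kappa)^{K-3}}{\varepsilon^{K-1}},\tag{2}$$

whereas the general grid argument of Papadimitriou and Yannakakis [11] gives $((\ln\kappa)/\varepsilon)^{K-1}$.

Section 2 fixes the notation. Hard margins are treated in Section 3, which also bounds the loss of using one classifier for all priorities, and soft margins in Section 4. Section 5 gives examples attaining the order of those bounds, and Section 6 concludes.

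## 2. The problem

The classes are $1,\dots,K$, with $K\ge2$. Each object $u$ of a finite training sample $I$ has a predictor vector $x^u\in\mathbb R^p$ and a class $y^u$. The sets $I_c=\{u\in I:y^u=c\}$ are assumed nonempty.

A *classifier* $(\omega,\beta)$ consists of a weight matrix $\omega=(\omega_1,\dots,\omega_K)$, $\omega_c\in\mathbb R^p$, and intercepts $\beta\in\mathbb R^K$. It assigns $x$ to a class with the largest score

$$f_c(x)=\omega_c^\top x+\beta_c.$$

Classifiers with the same weight matrix are called *translates* of each other.

**Definition 1.** A classifier *separates* $I$ if $f_i(x^u)>f_j(x^u)$ for all $i\ne j$ and $u\in I_i$. In that case $I$ is called *linearly separable* and $\omega$ is called *admissible*.

The vectors $\omega_c$ of an admissible matrix are pairwise distinct. Distances between predictor vectors are measured by an arbitrary norm. We write $D$ for the diameter of the sample in that norm, and $\|\cdot\|$ for the dual norm. All samples constructed for lower bounds will be Euclidean.

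Let $E$ be the set of unordered pairs of distinct classes. For $r\in\mathbb R^K$ and $e=ij\in E$, put $r(e)=r_i+r_j$. Inequalities between vectors are componentwise.

## 3. The linearly separable case

Throughout this section $I$ is linearly separable, and $\ell_{ij}=\|\omega_i-\omega_j\|$.

**Definition 2.** For admissible $\omega$, the *margin of class* $i$ and the *width of the pair* $ij$ are

$$\rho^i(\omega,\beta)=\min_{u\in I_i}\min_{j\ne i}\frac{f_i(x^u)-f_j(x^u)}{\ell_{ij}},\qquad s_{ij}(\omega)=\min_{u\in I_i,\,u'\in I_j}\frac{(\omega_i-\omega_j)^\top(x^u-x^{u'})}{\ell_{ij}}.$$

For a separating classifier, $\rho^i$ is the distance from class $i$ to the boundary of its decision region, and

$$0<\rho^i(\omega,\beta)+\rho^j(\omega,\beta)\le s_{ij}(\omega)\le D.\tag{3}$$

We study the multiobjective problem

$$\max\ \{\rho^1(\omega,\beta),\dots,\rho^K(\omega,\beta)\}\quad\text{s.t. }(\omega,\beta)\text{ separates }I,\tag{4}$$

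which for $K=2$ and the Euclidean norm is Problem (7) of [4]. As in [4], we use max–min scalarizations. For a *priority vector* $\theta\in(0,\infty)^K$ and admissible $\omega$, let

$$v(\omega,\theta)=\max_\beta\min_c\frac{\rho^c(\omega,\beta)}{\theta_c},\qquad v(\theta)=\sup_{\omega\text{ admissible}}v(\omega,\theta),\qquad \operatorname{loss}(\omega,\theta)=\frac{v(\theta)}{v(\omega,\theta)}.$$

The maximum over $\beta$ is a linear program with a positive, finite value. By (3),

$$v(\omega,\theta)\,\theta(e)\le s_e(\omega),\quad\forall e\in E.\tag{5}$$

The loss compares retraining with intercept tuning, and it does not change when $\theta$ is rescaled. A separating classifier with margin vector $r$ has $v(r)\ge1$, with equality exactly when it is weakly efficient for (4). Hence, if $r$ is the margin vector of a Pareto-optimal solution and $\operatorname{loss}(\omega,r)\le\alpha$, some intercepts give $\omega$ margins at least $r/\alpha$.

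We do not assume that the supremum $v(\theta)$ is attained. It can be approached by bisection, since $v(\theta)>\lambda>0$ if and only if the convex system

$$f_i(x^u)-f_j(x^u)\ge1+\lambda\theta_i\|\omega_i-\omega_j\|,\quad\forall i\ne j,\ u\in I_i,$$

is feasible; compare the cone programs of [8].

The first lemma gives the rule for changing intercepts. It uses distances as potentials, as is usual for systems of difference constraints; see [12] for another use of that idea to choose class offsets.

**Lemma 3.** *Let $(\omega,\beta)$ separate $I$ with margin vector $a$, and let $r\in(0,\infty)^K$ satisfy $r(e)\le a(e)$ for all $e\in E$. Let $m$ be a class maximizing $r_c-a_c$, let $t=\max\{0,r_m-a_m\}$, and put*

$$\beta'_c=\beta_c-t\,\|\omega_c-\omega_m\|,\quad c=1,\dots,K.\tag{6}$$

*Then $\rho^c(\omega,\beta')\ge r_c$ for all $c$.*

**Proof.** If $t=0$, then $r\le a$. Otherwise $a_m+t=r_m$, and the hypothesis for the pair $im$ gives $a_i-t\ge r_i$ for each $i\ne m$. Under (6), the function $f_i-f_j$ increases by

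$$t\big(\|\omega_j-\omega_m\|-\|\omega_i-\omega_m\|\big).$$

This equals $t\ell_{ij}$ if $i=m$, and is at least $-t\ell_{ij}$ otherwise, by the triangle inequality. Thus class $m$ gains $t$, and every other class loses at most $t$. □

The second lemma builds samples in which prescribed margins are attainable while prescribed widths cannot all be exceeded.

**Lemma 4.** *Let $K\ge3$ and $\mu\in(0,\infty)^E$, and let $\mathcal R\subset(0,\infty)^K$ and $\Sigma\subset[0,\infty)^E$ be finite and nonempty. Suppose that for each $r\in\mathcal R$ there are reals $t_1<\dots<t_K$ with*

$$\sum_{i<j}\mu_{ij}(t_j-t_i)(r_i+r_j-\sigma_{ij})<0,\quad\forall\sigma\in\Sigma.\tag{7}$$

*Then there is a linearly separable Euclidean sample for which:*

1. *$v(r)\ge1$ for all $r\in\mathcal R$;*
2. *$\sum_e\mu_e\ell_e\,(s_e(\omega)-\sigma_e)\le0$ for all admissible $\omega$ and all $\sigma\in\Sigma$.*

**Proof.** Take an orthonormal basis consisting of a vector $a$, a vector $b_e$ for each $e\in E$, and a vector $b_T^\sigma$ for each $\sigma\in\Sigma$ and each triple $T$ of classes. For $T=\{i<j<k\}$, let $\chi_T(ij)=\chi_T(jk)=1$ and $\chi_T(ik)=-1$, with $\chi_T=0$ on all other pairs. Put $z_e^\sigma=\sum_T\chi_T(e)b_T^\sigma$. For any vectors $w_1,\dots,w_K$,

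$$\sum_{i<j}(w_j-w_i)^\top z_{ij}^\sigma=0,\tag{8}$$

because the contribution of each triple telescopes.

Conversely, every $q\in\mathbb R^E$ with zero sum has the form $q_{ij}=(w_j-w_i)^\top z^\sigma_{ij}$, $i<j$, with all $w_c$ in the span of the vectors $b_T^\sigma$. Indeed, take $w_c=b_T^\sigma$ for one $c\in T$, and let the other vectors be zero. This gives the values $1$ and $-1$ on the two pairs of $T$ containing $c$, and $0$ elsewhere. Such vectors span the zero-sum subspace, since any two pairs are joined by a chain of overlapping pairs.

For a large parameter $\Lambda>0$, set

$$d_e^\sigma=\sigma_e a+\frac{\Lambda}{\mu_e}z_e^\sigma.$$

For each $e=ij$ with $i<j$, place the point $\Lambda b_e$ in class $i$, and the points $\Lambda b_e+d_e^\sigma$, $\sigma\in\Sigma$, in class $j$. For admissible $\omega$ we have $\ell_{ij}s_{ij}(\omega)\le(\omega_j-\omega_i)^\top d^\sigma_{ij}$. By (8),

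$$\sum_e\mu_e\ell_es_e(\omega)\le\sum_{i<j}\mu_{ij}\sigma_{ij}(\omega_j-\omega_i)^\top a\le\sum_e\mu_e\sigma_e\ell_e,$$

which is part 2.

For part 1, fix $r\in\mathcal R$ and its numbers $t_c$. Choose $\lambda>1$ such that (7) still holds with $\lambda r$ in place of $r$. For each $\sigma$ there is then a zero-sum vector $q^\sigma$ with

$$q^\sigma_{ij}\ge\mu_{ij}(t_j-t_i)(\lambda r_i+\lambda r_j-\sigma_{ij}),\quad\forall i<j.$$

Represent it as above by vectors $w_c^\sigma$. For $e=ij$ with $i<j$, let $h_{ie}=\lambda r_i(t_j-t_i)$, $h_{je}=0$, and $h_{ce}=-H$ for $c\notin e$. Define $\beta=0$ and

$$\omega_c=t_ca+\frac1\Lambda\Big(\sum_\sigma w_c^\sigma+\sum_eh_{ce}b_e\Big).$$

The scores of the sample points do not depend on $\Lambda$:

$$f_c(\Lambda b_e)=h_{ce},\qquad f_c(\Lambda b_e+d_e^\sigma)=h_{ce}+t_c\sigma_e+(w_c^\sigma)^\top z_e^\sigma/\mu_e.$$

At the first point, $f_i-f_j=\lambda r_i(t_j-t_i)$. At the second,

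$$f_j-f_i=(\sigma_e-\lambda r_i)(t_j-t_i)+q_e^\sigma/\mu_e\ge\lambda r_j(t_j-t_i).$$

The scores of the classes outside $e$ tend to $-\infty$ as $H$ grows. We can therefore fix $H$, independently of $\Lambda$, so that

$$f_c(x^u)-f_k(x^u)\ge\lambda r_c|t_c-t_k|,\quad\forall c\ne k,\ u\in I_c.$$

Finally, $\ell_{ck}\to|t_c-t_k|$ as $\Lambda\to\infty$, so the margins are at least $r$ for all large $\Lambda$. Since $\mathcal R$ is finite, one $\Lambda$ serves all its elements. □

**Theorem 5.** *Let $K\ge2$, let $\theta,\theta'$ be priority vectors, and let $\Delta=\Delta(\theta,\theta')$ be given by (1).*

1. *For every linearly separable sample, every norm and every admissible $\omega$,*
$$\operatorname{loss}(\omega,\theta')\le\Delta\cdot\operatorname{loss}(\omega,\theta).$$
2. *The factor is best possible. For every $\alpha<\Delta$ there are a linearly separable Euclidean sample and $\lambda>1$ such that every admissible $\omega$ with $\operatorname{loss}(\omega,\theta)\le\lambda$ has $\operatorname{loss}(\omega,\theta')>\alpha$.*

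**Proof.** Let $A=\max_e\theta'(e)/\theta(e)$ and $B=\max_e\theta(e)/\theta'(e)$. Apply Lemma 3 to the best intercepts for $\theta$, with $r=v(\omega,\theta)\theta'/A$. This gives $v(\omega,\theta')\ge v(\omega,\theta)/A$. Symmetrically, $v(\omega,\theta')\le Bv(\omega,\theta)$ for every admissible $\omega$, whence $v(\theta')\le Bv(\theta)$. Part 1 follows, since $AB=\Delta$.

Part 2 is trivial if $\Delta=1$. Let $\Delta>1$, so that $K\ge3$. After rescaling $\theta'$, there are distinct pairs $e,g$ with

$$\theta'(e)=\theta(e),\qquad\theta'(g)=\Delta\,\theta(g).$$

Relabel the classes so that $e$ and $g$ both consist of consecutive integers. Choose $\lambda>1$ with $\Delta/\lambda^4>\alpha$. Let $\mathcal R=\{\theta',\lambda^3\theta\}$ and $\Sigma=\{\sigma\}$, where

$$\sigma_e=\lambda\theta(e),\qquad\sigma_g=\lambda^4\theta(g),$$

and $\sigma$ vanishes on the other pairs. Set $\mu_e=\mu_g=1$.

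For $r=\theta'$, the term of (7) belonging to $e$ is negative. Choose the $t_c$ with gap $1$ across $e$, and with a gap across $g$ so small that the terms of $e$ and $g$ have a negative sum. For $r=\lambda^3\theta$, do the same with $e$ and $g$ exchanged. If the remaining components of $\mu$ are small enough, (7) holds in both cases.

Take the sample of Lemma 4, so that $v(\theta)\ge\lambda^3$ and $v(\theta')\ge1$. If $\operatorname{loss}(\omega,\theta)\le\lambda$, then (5) gives $s_e(\omega)\ge\lambda^2\theta(e)>\sigma_e$. All widths are positive, so part 2 of Lemma 4 forces

$$s_g(\omega)<\sigma_g=\lambda^4\theta'(g)/\Delta.$$

By (5) again, $v(\omega,\theta')<\lambda^4/\Delta$, and hence $\operatorname{loss}(\omega,\theta')>\alpha$. □

The two-group result is the following special case.

**Corollary 6.** *For $K=2$, the Pareto-optimal solutions of (4) are exactly the separating translates of the classifiers maximizing $\min\{\rho^1,\rho^2\}$.*

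**Proof.** Since $\Delta=1$, the loss does not depend on $\theta$. A Pareto-optimal $(\omega,\beta)$ has loss $1$ at its own margin vector, and therefore also at $(1,1)$.

Conversely, for $K=2$ we have $\rho^1+\rho^2=s_{12}(\omega)$ for every $\beta$. By Lemma 3, $v(\omega,(1,1))=s_{12}(\omega)/2$. The translates in the statement thus maximize $\rho^1+\rho^2$, and so are Pareto-optimal. □

In the Euclidean case the maximum margin hyperplane is unique, and this is Corollary 6 of [4].

We now ask how many weight matrices replace that single hyperplane when $K\ge3$. Let $\Theta$ be a nonempty set of priority vectors and let $\varepsilon>0$. Denote by $N(\Theta,\varepsilon)$ the least number, possibly infinite, with the following property: every linearly separable sample, in any dimension and norm, has a list of at most that many admissible matrices such that each $\theta\in\Theta$ satisfies $\operatorname{loss}(\omega,\theta)\le\exp(\varepsilon)$ for some $\omega$ in the list.

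Put $\delta=\ln\Delta$. Then $\delta(\theta,\theta')$ is the largest minus the smallest component of $(\ln\theta(e)-\ln\theta'(e))_{e\in E}$. This is Hilbert's projective distance [13] between the vectors of pair sums. Call a set *$t$-separated* if $\delta>t$ for any two of its elements, and let $P(\Theta,t)$ be the supremum of the sizes of the $t$-separated subsets of $\Theta$. Since $\delta$ comes from a norm on a space of dimension $|E|-1$, the usual comparison of volumes gives

$$P(\Theta,t)\le(1+2\lambda)^{|E|-1}P(\Theta,\lambda t),\quad\forall\lambda\ge1.\tag{9}$$

**Theorem 7.** *For every $K\ge2$, $\Theta$ and $\varepsilon>0$,*

$$\frac1{K!}\,P\big(\Theta,4(K-1)^2\varepsilon\big)\le N(\Theta,\varepsilon)\le P(\Theta,\varepsilon/2).$$

*In particular, by (9), $N(\Theta,\varepsilon)$ and $P(\Theta,\varepsilon)$ agree up to factors depending only on $K$.*

**Proof.** For the upper bound, assume that the right-hand side is finite and take a largest $(\varepsilon/2)$-separated subset of $\Theta$. For each of its elements, choose a matrix with loss at most $\exp(\varepsilon/2)$. Every $\theta\in\Theta$ is within distance $\varepsilon/2$ of the subset, so Theorem 5 applies.

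The lower bound is trivial for $K=2$. Let $K\ge3$ and $n=K-1$, and take any finite $4n^2\varepsilon$-separated subset of $\Theta$. At least a fraction $1/K!$ of its elements are sorted by a common permutation. Let $\mathcal R$ be the set of these elements, and relabel the classes so that $r_1\le\dots\le r_K$ for all $r\in\mathcal R$. We may assume $|\mathcal R|\ge2$. Choose $\varepsilon'>\varepsilon$ such that $\mathcal R$ is still $4n^2\varepsilon'$-separated. We construct a sample in which no matrix serves two elements of $\mathcal R$.

For $\sigma\in(0,\infty)^E$, define

$$S_j(\sigma)=\sum_{i<j}\sigma_{ij},\qquad\Pi(\sigma)=\prod_{j=2}^KS_j(\sigma).$$

Write $\hat r=(r(e))_{e\in E}$, and rescale each $r\in\mathcal R$ so that $\Pi(\hat r)=1$. With maxima taken componentwise, let

$$\Sigma=\{\exp(-\varepsilon')\max(\hat r,\hat r'):\ r,r'\in\mathcal R,\ r\ne r'\}.$$

We claim that $\Pi(\sigma)>1$ for all $\sigma\in\Sigma$. Let $\sigma$ arise from $r,r'$, and write $\delta=\delta(r,r')$. After exchanging $r$ and $r'$ if necessary, some pair $e=ij$, $i<j$, has $r'(e)\ge\exp(\delta/2)\,r(e)$. Since $r$ is sorted, $S_j(\hat r)\le2nr_j\le2n\,r(e)$. Hence, by convexity of the exponential,

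$$\frac{S_j(\max(\hat r,\hat r'))}{S_j(\hat r)}\ge1+\frac{\exp(\delta/2)-1}{2n}\ge\exp\Big(\frac{\delta}{4n}\Big).$$

The corresponding ratios for the other indices are at least $1$. Thus $\Pi(\sigma)\ge\exp(\delta/(4n)-n\varepsilon')>1$, as claimed.

Now let $\mu_{ij}=M^{-j}$ for $i<j$. For $r\in\mathcal R$, take $t_1=0$ and $t_j=M^j/S_j(\hat r)$ for $j\ge2$. These numbers are increasing for large $M$, and $\mu_{ij}(t_j-t_i)\to1/S_j(\hat r)$ as $M\to\infty$. For any $\sigma\in\Sigma$, the left-hand side of (7) therefore tends to

$$n-\sum_{j=2}^K\frac{S_j(\sigma)}{S_j(\hat r)}\le n-n\,\Pi(\sigma)^{1/n}<0,$$

by the arithmetic–geometric mean inequality. As $\mathcal R$ and $\Sigma$ are finite, Lemma 4 applies for large $M$.

Suppose that, in the resulting sample, $\omega$ has loss at most $\exp(\varepsilon)$ at two distinct $r,r'\in\mathcal R$. Part 1 of Lemma 4 and (5) give

$$s_e(\omega)\ge\exp(-\varepsilon)\max\{r(e),r'(e)\}>\sigma_e,\quad\forall e\in E,$$

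where $\sigma$ is the element of $\Sigma$ defined by $r,r'$. This contradicts part 2 of that lemma. Hence $N(\Theta,\varepsilon)\ge|\mathcal R|$. □

The priorities used for training in the upper bound do not depend on the data. The lower bound shows that adapting them to the sample saves at most a constant factor in the worst case.

**Corollary 8.** *Let $K\ge3$, $\kappa\ge2$, $0<\varepsilon\le1$ and $\Theta_\kappa=\{\theta:\max_c\theta_c\le\kappa\min_c\theta_c\}$. Then $N(\Theta_\kappa,\varepsilon)$ equals (2) up to factors depending only on $K$.*

**Proof.** Put $L=\ln\kappa$. By Theorem 7, symmetry and scaling, it suffices to estimate $P(\Theta',\varepsilon)$, where

$$\Theta'=\{\theta\in\Theta_\kappa:\theta_1\le\dots\le\theta_K,\ \theta_3=1\}.$$

By (9), we may assume that $\varepsilon$ is below a small constant. Use the coordinates

$$\Phi(\theta)=(\theta_1,\ \ln(\theta_1+\theta_2),\ \ln\theta_4,\dots,\ln\theta_K).$$

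For $\theta,\theta'\in\Theta'$, let $\varphi=\|\Phi(\theta)-\Phi(\theta')\|_\infty$ and $\delta=\delta(\theta,\theta')$. Since $\theta_1+\theta_2\le2$ on $\Theta'$, we have $|\theta_2-\theta'_2|\le3\varphi$. All pair sums other than $\theta_1+\theta_2$ are at least $1$. Thus $|\ln\theta(e)-\ln\theta'(e)|\le4\varphi$ for every $e$, and $\delta\le8\varphi$.

Conversely, suppose $\delta\le1/8$, and choose $\lambda$ with $\theta(e)\le\lambda\theta'(e)\le\exp(\delta)\theta(e)$ for all $e$. The identity $2\theta_3=\theta(13)+\theta(23)-\theta(12)$ gives

$$|\lambda-1|\le2(\exp(\delta)-1)\le4\delta.$$

So $|\ln\theta(e)-\ln\theta'(e)|=O(\delta)$ for all $e$. On $\Theta'$ we have $\theta_1=\theta(13)-1\le1$, and $\theta_j=\theta(3j)-1\ge\theta(3j)/2$ for $j\ge4$. It follows that $\varphi=O(\delta)$. Consequently, $P(\Theta',\varepsilon)$ has the order of the number of cubes of an $\varepsilon$-grid that meet $\Phi(\Theta')$.

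Each of the last $K-3$ coordinates lies in $[0,L]$. The second coordinate $y$ lies in $[\ln2-L,\ln2]$, and the first in $(0,\exp(y)]$. Summing $O(1+\exp(y)/\varepsilon)$ over the grid values of $y$ gives $O(L/\varepsilon+\varepsilon^{-2})$. The number of cubes is therefore

$$O\big((L/\varepsilon)^{K-3}(L/\varepsilon+\varepsilon^{-2})\big).$$

For the reverse bound, $\Theta'$ contains every $\theta$ with

$$\kappa^{-1/2}\le\theta_1\le\theta_2\le\theta_3=1\le\theta_4\le\dots\le\theta_K\le\kappa^{1/2}.$$

The image of this set is the product of a planar set and a simplex of volume $(L/2)^{K-3}/(K-3)!$ in $\mathbb R^{K-3}$. The planar set projects onto a $y$-interval of length $L/2$. Since $\kappa\ge2$, its area is also at least a positive absolute constant. It thus meets at least a constant times $L/\varepsilon+\varepsilon^{-2}$ squares, while the simplex meets at least a constant times $(L/\varepsilon)^{K-3}$ cubes. □

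Finally, suppose that one matrix must serve all priorities. Let $\gamma=v(1,\dots,1)$ be the margin of the sample, and put

$$\alpha(I)=\inf_{\omega\text{ admissible}}\ \sup_\theta\ \operatorname{loss}(\omega,\theta).$$

For $K=2$, Theorem 5 gives $\alpha(I)=1$. Three groups turn out to behave better than four.

**Theorem 9.** *One has $\alpha(I)\le D/(2\gamma)$ for every $K$, and $\alpha(I)\le9\sqrt{D/\gamma}$ for $K=3$.*

**Proof.** Let $0<\gamma'<\gamma$, and take a classifier with all margins at least $\gamma'$. The margin vector $r$ of any separating classifier has $r(e)\le D$ for all $e$. By Lemma 3, the first classifier has a translate with margins at least $2\gamma'r/D$. Letting $\gamma'\to\gamma$ proves the first bound.

Let $K=3$, and let $M\le D$ be the supremum of all class margins of separating classifiers. After relabeling, some separating classifier has $m=\rho^1\ge M/2$ and $\ell=\ell_{12}\ge\ell_{13}$. Then $\ell_{23}\le2\ell$. Put

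$$d=\max_{\|w\|=1}\ \min_{u\in I_2,\,u'\in I_3}w^\top(x^u-x^{u'})\in(0,D].$$

There is an affine function $h$, with gradient of norm one, such that $h\ge d/2$ on class 2 and $h\le-d/2$ on class 3. It satisfies $h\le D$ on class 1. Consider the scores

$$f_1'=f_1-\frac{m\ell_{13}}4,\qquad f_2'=f_2+\frac{m\ell}{4D}h,\qquad f_3'=f_3.$$

Their denominators satisfy $\ell'_{12}\le5\ell/4$, $\ell'_{23}\le9\ell/4$ and $\ell'_{13}=\ell_{13}$. Moreover:

- on class 1, $f_1'-f_2'\ge m\ell/2$ and $f_1'-f_3'\ge3m\ell_{13}/4$;
- on class 2, both $f_2'-f_1'$ and $f_2'-f_3'$ are at least $m\ell d/(8D)$;
- on class 3, $f_3'-f_2'\ge m\ell d/(8D)$ and $f_3'-f_1'\ge m\ell_{13}/4$.

The new margins are thus at least $M/5$, $Md/(36D)$ and $Md/(36D)$, respectively. By (3), every separating classifier has margin vector at most $(M,d,d)$. Hence $\alpha(I)\le36D/M$.

A classifier with all margins at least $\gamma/2$ shows that also $\alpha(I)\le2M/\gamma$. Multiplying the two bounds gives $\alpha(I)^2\le72D/\gamma$. □

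## 4. The nonseparable case

Now let $I$ be arbitrary and let the norm be Euclidean. Fix penalties $C_1,\dots,C_K>0$. Following the quadratic soft margin model of [4], we perturb the score of class $c$ at object $u$ by a variable $\xi_c^u$, and define

$$\rho^i(\omega,\beta,\xi)=\min_{u\in I_i}\min_{j\ne i}\frac{f_i(x^u)+\xi_i^u-f_j(x^u)-\xi_j^u}{\ell^*_{ij}},$$

where

$$\ell_{ij}^*=\Big(\|\omega_i-\omega_j\|^2+\sum_{u\in I}C_{y^u}(\xi_i^u-\xi_j^u)^2\Big)^{1/2}.$$

The soft margin problem is to maximize these $K$ margins, subject to all numerators being positive. For $K=2$, passing to differences of the two scores gives Problem (29) of [4]. Translates now keep $(\omega,\xi)$ fixed. We denote the resulting values and losses by $v^*$ and $\operatorname{loss}^*$.

**Theorem 10.** *For any fixed $C_1,\dots,C_K>0$, Theorems 5 and 7 and Corollaries 6 and 8 hold for the soft margin problem, with arbitrary samples and with $(\omega,\xi)$ in place of $\omega$.*

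**Proof.** We use the standard lifting for quadratic penalties, see, e.g., [2]. Let $\mathbf e_u$ be the unit vectors of $\mathbb R^I$. Replace $x^u$ by $(x^u,\mathbf e_u/\sqrt{C_{y^u}})$ and $\omega_c$ by $(\omega_c,(\sqrt{C_{y^u}}\,\xi_c^u)_{u\in I})$. The lifted sample is linearly separable, and its hard margins are the soft margins above. This proves the upper bounds and Corollary 6.

For the lower bounds, fix a separable sample and a priority vector $\theta$, and let $v$ and $\operatorname{loss}$ refer to its hard margin problem. Consider the soft margin problem for the same sample multiplied by $\tau>0$. Taking $\xi=0$ gives $v^*(\theta)\ge\tau v(\theta)$.

Put $b=(\min_c\theta_c)^{-1}(\min_cC_c)^{-1/2}$, so that $|\xi_i^u-\xi_j^u|\le b\theta_i\ell_{ij}^*$. If $V=v^*(\omega,\xi,\theta)>b$, the best intercepts satisfy

$$f_i(\tau x^u)-f_j(\tau x^u)\ge(V-b)\theta_i\ell^*_{ij}>0,\quad\forall i\ne j,\ u\in I_i.$$

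Since $\ell^*_{ij}\ge\ell_{ij}$, the matrix $\omega$ is admissible and $\tau v(\omega,\theta)\ge V-b$. Now $\operatorname{loss}^*(\omega,\xi,\theta)\le A$ implies $V\ge\tau v(\theta)/A$. Hence, given $1\le A<A'$, for all large $\tau$ and all $(\omega,\xi)$,

$$\operatorname{loss}^*(\omega,\xi,\theta)\le A\ \Longrightarrow\ \omega\text{ is admissible and }\operatorname{loss}(\omega,\theta)\le A'.\tag{10}$$

For part 2 of Theorem 5, we may assume $1\le\alpha<\Delta$. Take the hard margin sample and the number $\lambda$ belonging to some $\alpha'\in(\alpha,\Delta)$. Apply (10) to $\theta$ with $(A,A')=(\sqrt\lambda,\lambda)$, and to $\theta'$ with $(A,A')=(\alpha,\alpha')$. For large $\tau$, a soft loss of at most $\sqrt\lambda$ at $\theta$ then forces a soft loss above $\alpha$ at $\theta'$.

In Theorem 7, the finite set $\mathcal R$ is $4n^2\varepsilon_1$-separated for some $\varepsilon_1>\varepsilon$. Take the hard margin sample constructed for $\varepsilon_1$, and apply (10) to each $r\in\mathcal R$ with $(A,A')=(\exp(\varepsilon),\exp(\varepsilon_1))$. For large $\tau$, no $(\omega,\xi)$ serves two elements of $\mathcal R$. Corollary 8 follows as before. □

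## 5. Illustrative examples

Some large changes of priorities cost very little. For $\theta=(1,3,100)$ and $\theta'=(3,1,100)$, a componentwise comparison guarantees only a factor of $9$. Rule (6) guarantees $(103/101)^2<1.04$ on every sample.

The next two examples show that the orders in Theorem 9 are best possible, for $K=3$ and for every $K\ge4$ respectively. In both, $z,a,b_1,\dots,b_K$ is an orthonormal basis of $\mathbb R^{K+2}$, $0<q\le1/2$, and objects are identified with their predictor vectors.

**Example 11.** Let $K=3$ and

$$I_1=\{b_1+qz+q^2a,\ b_3-z\},\quad I_2=\{b_2-qz-q^2a,\ b_3+z\},\quad I_3=\{b_1,b_2\}.$$

Take $\beta=0$, $\omega_3=0$ and

$$\omega_1=qz-\tfrac12q^2b_1-qb_2+2qb_3,\qquad\omega_2=2qz-4a-b_1-q^2b_2+2qb_3.$$

Then $f_3=0$, and the other scores are as follows.

| Class | Point | $f_1$ | $f_2$ |
|---|---|---|---|
| 1 | $b_1+qz+q^2a$ | $q^2/2$ | $-1-2q^2$ |
| 1 | $b_3-z$ | $q$ | $0$ |
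| 2 | $b_2-qz-q^2a$ | $-q-q^2$ | $q^2$ |
| 2 | $b_3+z$ | $3q$ | $4q$ |
| 3 | $b_1$ | $-q^2/2$ | $-1$ |
| 3 | $b_2$ | $-q$ | $-q^2$ |

Since $\ell_{13}\le3q$ and $\ell_{12},\ell_{23}\le5$, the margins are at least $\theta=(q/6,q^2/5,q^2/5)$. The isometry that reverses $z$ and $a$ and exchanges $b_1$ with $b_2$ swaps classes 1 and 2 and preserves class 3. Hence margins at least $\theta'=(q^2/5,q/6,q^2/5)$ are also attainable.

Now let $\omega$ be any admissible matrix. The points $b_3\pm z$ force $(\omega_1-\omega_2)^\top z<0$. The other four points then give

$$\ell_{13}s_{13}+\ell_{23}s_{23}\le(\omega_1-\omega_2)^\top(qz+q^2a)\le q^2(\ell_{13}+\ell_{23}).$$

So $s_{13}\le q^2$ or $s_{23}\le q^2$. By (5), $\omega$ has loss at least $1/(6q)$ at $\theta$ or at $\theta'$. We also have $q^2/5\le\gamma\le q^2/2$ and $2\le D\le3$. Therefore $D/\gamma\to\infty$ as $q\to0$, and

$$\alpha(I)\ge\tfrac1{24}\sqrt{D/\gamma}.$$

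**Example 12.** Let $K\ge4$, with $I_1=\{b_1,b_2\}$, $I_2=\{b_3,b_4\}$,

$$I_3=\{b_1-z-qa,\ b_3+z-qa\},\qquad I_4=\{b_2+z-qa,\ b_4-z-qa\},$$

and $I_k=\{b_k\}$ for $k\ge5$. Take $\beta=0$, $\omega_1=0$ and

$$\begin{aligned}\omega_2&=\tfrac4q(a-b_1-b_2)+4b_3+4b_4,\\ \omega_3&=-2z-b_1-b_2+3b_3-3b_4,\\ \omega_4&=2z-b_1-b_2-3b_3+3b_4,\\ \omega_k&=b_k-b_1-b_2-b_3-b_4,\quad k\ge5.\end{aligned}$$

Substitution shows that, at every sample point, the correct score exceeds all others by at least $1$. On class 1, moreover, $f_1-f_2=4/q$. Since $\|\omega_2\|\le9/q$ and $\|\omega_c\|\le5$ for $c\ne2$, class 1 has margin at least $1/5$, and all classes have margin at least $q/14$. The isometry $b_1\leftrightarrow b_3$, $b_2\leftrightarrow b_4$, $z\mapsto-z$ gives the same conclusion with classes 1 and 2 exchanged.

Now let $\omega$ be any admissible matrix. Bound the widths of the pairs $13$ and $24$ using the difference $z+qa$ of sample points, and those of $14$ and $23$ using $-z+qa$. On adding, the terms in $z$ cancel, which leaves

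$$\sum_{e\in\{13,14,23,24\}}\ell_e\,(s_e(\omega)-q)\le0.$$

One of these four widths is at most $q$. So class 1 or class 2 has margin at most $q$ in every separating translate, and $\alpha(I)\ge1/(5q)$. Here $q/14\le\gamma\le q/2$ and $1\le D\le4$. Again $D/\gamma\to\infty$ as $q\to0$, and

$$\alpha(I)\ge\tfrac1{280}\,D/\gamma.$$

## 6. Conclusion

The parallel hyperplanes of Carrizosa and Martin-Barragan are the two-group case of a statement valid for any number of groups: intercepts can reach every margin vector whose pair sums do not exceed the current ones. This yields the exact worst-case loss of changing priorities without retraining, and the optimal order of the number of classifiers to be trained, for both hard and soft margins. With hard margins and one weight matrix for all priorities, the worst-case loss is $1$ for two groups, of order $\sqrt{D/\gamma}$ for three, and of order $D/\gamma$ for four or more.

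These results concern margins in the training sample, and they do not assert bounds on misclassification rates. The samples used for the lower bound of Theorem 7 have growing dimension, and we leave open the corresponding count for a fixed number of predictor variables.
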